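# Linear Convergence and a Sharp Rate for Two Conjugate Gradient Methods under Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma and Yin proposed the LMYCD1 and LMYCD2 conjugate gradient methods and proved that $\liminf\|g_k\|=0$ under the strong Wolfe line search, with $\sigma<1/2$ for LMYCD2. Under the same assumptions (a bounded level set and a Lipschitz gradient), we extend this to the standard Wolfe line search for LMYCD1 and to the strong Wolfe line search with any $\sigma<1$ for LMYCD2. Suppose further that, near each stationary accumulation point, the Hessian is Lipschitz continuous and a Łojasiewicz inequality with exponent $1/2$ holds. We prove that the whole sequence of iterates then converges linearly, without convexity or restarts. If the relative line search errors are not summable, have limiting mean $\bar\eta$, and are at most $1/3$, then asymptotically $O(\sqrt\kappa+\bar\eta\kappa)$ iterations gain one digit, where $\kappa$ is the condition number at the limit. Explicit examples show that this order is sharp.

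## 1. Introduction

The conjugate gradient method (CGM) is a standard tool for the unconstrained problem
$$\min\{f(x)\mid x\in R^n\},\tag{1}$$
where $f$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, it takes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$
For a descent direction $d_k$, we measure the error of the line search by
$$r_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.$$
Given $0<\delta<\sigma<1$, the Wolfe line search selects $\alpha_k>0$ with
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad r_k\ge-\sigma.\tag{3}$$
The strong Wolfe line search also requires $r_k\le\sigma$. The Fletcher–Reeves (FR) [1] and Dai–Yuan (DY) [2] parameters are
$$\beta_{k+1}^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.$$
Jiang and Jian [3] used $|r_k|$ to modify these formulas. Liu, Ma and Yin [4] then introduced two parameters which can be written as
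$$\beta_{k+1}^{\rm LMYCD1}=(1-|r_k|)\beta_{k+1}^{\rm DY},\qquad \beta_{k+1}^{\rm LMYCD2}=(1-|r_k|)\beta_{k+1}^{\rm FR}.\tag{4}$$
They proved that $\liminf\|g_k\|=0$ under the strong Wolfe line search, with $\sigma<1$ for the first parameter and $\sigma<1/2$ for the second. This is also the conclusion of the classical theorems for the FR method [5], for parameters dominated by the FR parameter [6], and for the DY method [2]. It gives neither convergence of the iterates nor a rate.

Less is known about the speed of unrestarted methods of this type. Crowder and Wolfe [7] and Powell [8] studied convex quadratics with exact line searches. Powell [9] showed that FR directions can stay almost orthogonal to the gradient. Lenard [10] proved linear convergence of a particular CGM on strongly convex functions when the line search errors are suitably restricted, and the preprint [11] states linear rates for several parameters under bounds on the Hessian eigenvalues. Das Gupta et al. [12] gave a nonasymptotic bound for FR on strongly convex functions. It requires exact line searches, and its contraction factor tends to one. Stronger guarantees are available for methods that use restarts or accelerated gradient steps [13, 14].

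In this paper, we show that the factor $1-|r_k|$ in (4) supplies enough damping to offset the line search error. With the formulas unchanged, this gives the following results.

1. Under the assumptions of [4], LMYCD1 needs only (3), and LMYCD2 needs only (3) and $r_k\le1$, for any $\sigma<1$ (Theorem 1).
2. Under an additional local assumption (H3), the iterates converge R-linearly and the function values Q-linearly (Theorem 2). This assumption allows saddle points and nonisolated minimizers, and it holds for every $C^3$ Morse function.
3. If also $\sum|r_k|=\infty$, the asymptotic rate is bounded in terms of the condition number and the errors alone, whatever the starting point (Theorem 3). For errors up to $1/3$, the bound is sharp up to an absolute constant (Theorem 4).

To our knowledge, the last two conclusions have not been published for any unrestarted method that reduces to FR under exact line searches.

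Section 2 treats the descent properties, Section 3 contains the convergence analysis, and Section 4 gives the examples. Section 5 concludes.

## 2. Methods and Sufficient Descent Properties

We consider the following versions of the methods in [4]. Both allow every strong Wolfe step, for any $0<\delta<\sigma<1$.

**Algorithm 1 (LMYCD1 method).** Run (2) with $\beta_{k+1}^{\rm LMYCD1}$ and any step lengths satisfying (3).

**Algorithm 2 (LMYCD2 method).** Run (2) with $\beta_{k+1}^{\rm LMYCD2}$ and any step lengths satisfying (3) and $r_k\le1$.

We assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Put $G_k=\|g_k\|^2$, $\eta_k=\min\{|r_k|,1\}$ and $\eta_0=0$.

### 2.1. Sufficient Descent Condition

Both methods have descent constants that do not depend on $\sigma$.

**Lemma 1.** *For the LMYCD1 method, $g_k^Td_k\le-(2\sqrt2-2)G_k$ for all $k$.*

*Proof.* The case $k=1$ is clear. If $g_k^Td_k<0$, then $r_k>-1$, and (2) and (4) give
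$$-\frac{g_{k+1}^Td_{k+1}}{G_{k+1}}=1-\frac{r_k(1-|r_k|)}{1+r_k}=\frac{1+r_k|r_k|}{1+r_k}.\tag{5}$$
This equals $1-r_k\ge1$ if $r_k\le0$. Its minimum over $r_k\ge0$ is $2\sqrt2-2$. □

**Lemma 2.** *For the LMYCD2 method, $\frac23G_k\le-g_k^Td_k\le\frac43G_k$ for all $k$.*

*Proof.* The numbers $\tau_k=-g_k^Td_k/G_k$ satisfy
$$\tau_1=1,\qquad \tau_{k+1}=1-r_k(1-|r_k|)\tau_k.\tag{6}$$
Since $0\le|r_k|(1-|r_k|)\le1/4$, induction gives $|\tau_k-1|\le1/3$. □

### 2.2. A Common Form of the Two Methods

Following the normalizations in [2, 5], let $u_k=d_k/(-g_k^Td_k)$ for LMYCD1 and $u_k=d_k/G_k$ for LMYCD2. Write
$$U_k=\|u_k\|^2,\qquad \tau_k=-g_k^Tu_k,\qquad s_k=x_{k+1}-x_k=a_ku_k.$$
Then $a_k>0$, $2/3\le\tau_k\le4/3$ and $g_{k+1}^Tu_k=r_k\tau_k$.

**Lemma 3.** *For both methods, there are scalars $\lambda_k,\mu_k,\gamma_k$ with $|\lambda_k|\le1$ and $\gamma_k\le2$ such that*
$$u_{k+1}=\lambda_ku_k-\mu_k\frac{g_{k+1}}{G_{k+1}},\qquad U_{k+1}=\lambda_k^2U_k+\frac{\gamma_k}{G_{k+1}}.\tag{7}$$
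*If $r_k>1$, then $|\lambda_k|\le1/2$. If $r_k\le1$, then*
$$\frac{\eta_k}2\le1-\lambda_k\le2\eta_k,\qquad \lambda_k\ge\frac{1-\eta_k}2,\tag{8}$$
$$\mu_k\ge\frac12,\qquad|\mu_k-1|\le\eta_k,\qquad \frac13\le\gamma_k\le\mu_k+3\eta_k,\tag{9}$$
$$|\tau_k(1\pm r_k)-1|\le\frac43(\eta_k+\eta_{k-1}).\tag{10}$$

*Proof.* The first identity in (7) implies the second, with $\gamma_k=\mu_k^2-2\mu_k\zeta_k$ and $\zeta_k=\lambda_kr_k\tau_k$.

(i) For LMYCD1, we have $\tau_k=1$. By (5), the first identity holds with
$$(\lambda_k,\mu_k)=\begin{cases}\left(\dfrac1{1+\eta_k},\dfrac1{1+\eta_k}\right),&r_k\le0,\\[3mm] \left(\dfrac{1-r_k}{1+r_k^2},\dfrac{1+r_k}{1+r_k^2}\right),&r_k\ge0.\end{cases}$$
Here $\mu_k=1+\zeta_k$, so $\gamma_k=1-\zeta_k^2$. Moreover, $|\zeta_k|\le1/2$ when $r_k\le1$.

(ii) For LMYCD2, it holds with $\lambda_k=1-\eta_k$ and $\mu_k=1$. Here $\gamma_k=1-2\zeta_k$, and (6) gives $|\tau_{k+1}-1|=|\zeta_k|\le\min\{1/3,4\eta_k/3\}$.

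All the stated bounds follow directly from these formulas. □

## 3. Convergence Results

In this section, $\{x_k\}$ is generated by either method. We use the assumptions of [4]:

**(H1)** The set $\Lambda=\{x\mid f(x)\le f(x_1)\}$ is bounded.

**(H2)** The gradient is Lipschitz continuous, with constant $L_0$, on a neighborhood of $\Lambda$.

The values $f(x_k)$ decrease strictly to a limit $f_*$. Put
$$F_k=2(f(x_k)-f_*)>0,\qquad y_k=U_kF_k,\qquad X_k=U_k(F_k-F_{k+1}).$$

### 3.1. Zoutendijk Condition and Global Convergence

The two conditions in (3) give
$$F_k-F_{k+1}\ge2\delta\tau_ka_k\ge\delta a_k\tag{11}$$
and $\frac23(1-\sigma)\le(g_{k+1}-g_k)^Tu_k\le L_0a_kU_k$. Consequently,
$$X_k\ge c_0:=\frac{2\delta(1-\sigma)}{3L_0},\qquad \|s_k\|\le\frac{X_k\sqrt{F_k}}{\delta\sqrt{y_k}}.\tag{12}$$
The first inequality is Zoutendijk's estimate [15]. We will also use
$$X_k\sqrt{F_k}=y_k\frac{F_k-F_{k+1}}{\sqrt{F_k}}\le2y_k\left(\sqrt{F_k}-\sqrt{F_{k+1}}\right).\tag{13}$$

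**Theorem 1.** *If (H1)–(H2) hold, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (12), $\sum1/U_k\le F_1/c_0$. If $G_k\ge\epsilon>0$ for all $k$, then $U_1=1/G_1$ and (7) give $U_k\le2k/\epsilon$, a contradiction. □

### 3.2. Linear Convergence

We now add a local assumption.

**(H3)** For every stationary accumulation point $\bar x$ of $\{x_k\}$, there are a constant $m>0$ and a neighborhood of $\bar x$ on which $f$ has a Lipschitz continuous Hessian and
$$\|g(x)\|^2\ge2m(f(x)-f(\bar x)).\tag{14}$$

At a local minimizer, (14) is the Polyak–Łojasiewicz inequality. It also holds at every nondegenerate stationary point, because there $\|g(x)\|$ is bounded below by a multiple of $\|x-\bar x\|$. The usual Łojasiewicz argument for line search methods relies on an angle condition [16]. No such condition is built into (4), and our main task is to obtain one by bounding $y_k$.

The set $\Omega$ of stationary accumulation points is compact, and it is nonempty by Theorem 1. Also, $f=f_*$ on $\Omega$. A finite covering gives an open set $\mathcal N\supset\Omega$ and positive constants $\varrho$, $M$ and $m\le L_1$ with the following property. On every closed ball of radius $\varrho$ centered in $\mathcal N$, the Hessian is $M$-Lipschitz, its norm is at most $L_1$, and $\|g\|^2\ge2m(f-f_*)$.

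By compactness, there is $\epsilon_0\in(0,m\delta\varrho/2]$ such that, for large $k$, $\|g_k\|\le\epsilon_0$ implies $x_k\in\mathcal N$. Since $F_k\to0$, it follows that
$$mF_k\le G_k\quad\text{for all large }k.\tag{15}$$
We will decrease $\epsilon_0$ below. The constants implied by $O(\cdot)$ do not depend on $k$ and are not affected by this decrease.

Let $\varphi(t)=1/\max\{t,m\}$. For $x_k\in\mathcal N$, define
$$H_k=\nabla^2f(x_k),\qquad B_k=\varphi(H_k),\qquad V_k=B_kg_k,\qquad K_k=y_k+u_k^TV_k.$$
Then $I/L_1\preceq B_k\preceq I/m$. If symmetric matrices $H,H'$ have orthonormal eigenpairs $(t_i,e_i)$ and $(t_j',e_j')$, then
$$\|\varphi(H)-\varphi(H')\|_F^2=\sum_{i,j}(\varphi(t_i)-\varphi(t_j'))^2(e_i^Te_j')^2\le m^{-4}\|H-H'\|_F^2.\tag{16}$$

For a strictly convex quadratic with exact line searches, $V_k$ is the displacement from the minimizer and $K_k$ is constant. The next two lemmas control $K_k$ in general.

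**Lemma 4.** *Suppose that (H1)–(H3) hold. For large $k$ with $\|g_k\|\le\epsilon_0$,*
$$E_k:=\frac{g_k^TV_k-F_k}{G_k}\ge-O(\|g_k\|).$$

*Proof.* Write $g_k=g^++g^-$, where $g^+$ is the projection onto the eigenspaces of $H_k$ with eigenvalues at least $m$. Let $w=B_kg^+$. Then $H_kw=g^+$ and $\|w\|\le\|g_k\|/m\le\varrho$. Taylor's formula gives
$$2(f(x_k-w)-f_*)=F_k-(g^+)^TB_kg^++O(\|g_k\|^3),\qquad g(x_k-w)=g^-+O(G_k).$$
Applying (14) at $x_k-w$, we obtain
$$F_k\le(g^+)^TB_kg^++\frac{\|g^-\|^2}m+O(\|g_k\|^3)=g_k^TV_k+O(\|g_k\|^3).\qquad\square$$

**Lemma 5.** *Suppose that (H1)–(H3) hold. One can choose $D>0$ and $\epsilon_0$, with $D\epsilon_0\le1/m$, so that*
$$\Phi_k=K_k+\frac9m\eta_{k-1}+D\|g_k\|$$
*has the following property. If $k$ is large, $\|g_k\|,\|g_{k+1}\|\le\epsilon_0$ and $r_k\le1$, then*
$$\Phi_{k+1}\le\lambda_k\Phi_k+(1-\lambda_k)\frac{46}m+4D\|g_{k+1}\|.\tag{17}$$
*If also $G_{k+1}\ge2L_1F_{k+1}$, the last term can be omitted.*

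*Proof.* Put $\varepsilon=\|g_k\|+\|g_{k+1}\|$ and $\chi=s_k^T(V_{k+1}-V_k)/\|s_k\|^2$. We first prove that
$$\Delta:=U_kF_{k+1}+u_k^TV_{k+1}-K_k=\chi a_kU_k-X_k\le\frac6m(\eta_k+\eta_{k-1})+O(\varepsilon).\tag{18}$$

(i) If $\chi\le\delta$, then $\Delta\le0$ by (11).

(ii) If $\chi>\delta$, then $\|s_k\|\le\varepsilon/(m\delta)\le\varrho$. By Taylor's formula and (16),
$$V_{k+1}-V_k=B_k(g_{k+1}-g_k)+(B_{k+1}-B_k)g_{k+1}=B_kH_ks_k+O(\varepsilon\|s_k\|).$$
Since $t\varphi(t)=\min\{1,t/m\}$, we have $B_kH_k\preceq I$ and $B_kH_k\preceq H_k/m$. Therefore,
$$\chi\le1+O(\varepsilon),\qquad m\chi\le\frac{s_k^T(g_{k+1}-g_k)}{\|s_k\|^2}+O(\varepsilon)=\frac{\tau_k(1+r_k)}{a_kU_k}+O(\varepsilon).$$
For small $\epsilon_0$, the last error term is at most $m\delta/3<m\chi/3$. As $\tau_k(1+r_k)\le8/3$, it follows that
$$\chi a_kU_k\le4/m,\qquad a_kU_k\le4/(m\delta).$$
The trapezoidal rule gives
$$F_k-F_{k+1}=a_k\tau_k(1-r_k)+O(\|s_k\|^3),\tag{19}$$
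and $U_k\|s_k\|^3=(a_kU_k)^2\|s_k\|=O(\varepsilon)$. Hence
$$\Delta=\chi a_kU_k\big(1-\tau_k(1-r_k)\big)+(\chi-1)a_kU_k\tau_k(1-r_k)+O(\varepsilon).$$
The second term is at most $O(\varepsilon)$, because $1-r_k\ge0$. Applying (10) to the first term proves (18).

Next, (7) yields the identity
$$K_{k+1}=\lambda_k^2U_kF_{k+1}+\lambda_ku_k^TV_{k+1}+(\gamma_k-\mu_k)\frac{F_{k+1}}{G_{k+1}}-\mu_kE_{k+1}.$$
Since $0\le\lambda_k\le1$, the first two terms sum to at most $\lambda_k(K_k+\Delta)$. By (9), (15) and (18), there is $D>0$ such that
$$K_{k+1}\le\lambda_kK_k+\frac9m(\eta_k+\eta_{k-1})+D\varepsilon-\mu_kE_{k+1}.$$
By Lemma 4, we may also assume that $E_{k+1}\ge-D\|g_{k+1}\|$. Decrease $\epsilon_0$ so that $D\epsilon_0\le1/(8L_1)\le1/m$. Then
$$\Phi_{k+1}\le\lambda_k\Phi_k+(1-\lambda_k)\frac{10}m+\frac{18}m\eta_k+\big(2D\|g_{k+1}\|-\mu_kE_{k+1}\big).$$
Now $\eta_k\le2(1-\lambda_k)$ and $\mu_k\le2$ give (17).

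Finally, if $G_{k+1}\ge2L_1F_{k+1}$, then $E_{k+1}\ge1/(2L_1)$. The last bracket is then at most $2D\epsilon_0-1/(4L_1)\le0$. □

Lemma 5 does not cover steps with large gradients or with $r_k>1$. Also, $K_k$ need not be comparable to $y_k$ near a saddle point. The next proof handles these cases.

**Lemma 6.** *If (H1)–(H3) hold, then $\{y_k\}$ is bounded.*

*Proof.* All indices in this proof are taken sufficiently large. By (7) and (15),
$$y_{k+1}\le\lambda_k^2(y_k-X_k)+\frac{2F_{k+1}}{G_{k+1}}\le\lambda_k^2y_k+\frac2m.\tag{20}$$
Let $\Gamma=\max\{4/c_0,2L_1\}$ and $\mathcal I=\{k\mid G_k\le\Gamma F_k\}$. Since $y_k-X_k>0$, (12) and (20) give
$$y_{k+1}\le y_k-\frac{X_k}2,\qquad\|s_k\|\le\frac4\delta\sqrt{F_k}\left(\sqrt{y_k}-\sqrt{y_{k+1}}\right)\qquad\text{if }k+1\notin\mathcal I.\tag{21}$$
It therefore suffices to bound $y_k$ on $\mathcal I$, and we may assume that $\mathcal I$ is infinite.

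Along $\mathcal I$, we have $g_k\to0$ and $|u_k^TV_k|\le\sqrt{\Gamma y_k}/m$. Also, $0\le\Phi_k-K_k\le10/m$. With $b=\sqrt\Gamma/m+\sqrt{10/m}$, this implies
$$\left|\sqrt{\max\{\Phi_k,0\}}-\sqrt{y_k}\right|\le b\qquad(k\in\mathcal I).\tag{22}$$
For $k\in\mathcal I$, define
$$\Psi_k=\max\left\{\Phi_k,\ 46/m,\ (3b+4/\sqrt m)^2\right\}.$$
Then $y_k\le4\Psi_k$. Let $i<j$ be consecutive elements of $\mathcal I$. By (20) and (21), $y_i\ge\dots\ge y_{j-1}$ and $y_j\le y_{j-1}+2/m$. We prove
$$\Psi_j\le\Psi_i+4D\|g_j\|\tag{23}$$
by considering three cases.

(i) Suppose that $r_k>1$ for some $i\le k<j$. Then $\lambda_k^2\le1/4$, so $y_j\le y_i/4+4/m$. By (22),
$$\sqrt{\max\{\Phi_j,0\}}\le\tfrac12\sqrt{\Psi_i}+\tfrac32b+2/\sqrt m\le\sqrt{\Psi_i}.$$

(ii) Suppose that $\|g_k\|>\epsilon_0$ for some $i<k<j$. Since $\|g_i\|\le\epsilon_0/2$, summing (21) gives
$$\frac{\epsilon_0}{2L_0}\le\|x_k-x_i\|\le\frac4\delta\sqrt{F_i}\left(\sqrt{y_i}-\sqrt{y_k}\right).$$
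Because $F_i\to0$, for large $i$ we obtain
$$\sqrt{y_j}\le\sqrt{y_i}+\sqrt{2/m}-\frac{\delta\epsilon_0}{8L_0\sqrt{F_i}}\le\sqrt{y_i}-2b.$$
Thus $\Psi_j\le\Psi_i$ by (22).

(iii) Otherwise, Lemma 5 applies for every $i\le k<j$. The last term in (17) can be omitted whenever $k+1<j$, and (23) follows.

By (12) and (13),
$$\|g_j\|\le\sqrt{\Gamma F_i}\le\frac{\sqrt\Gamma}{c_0}X_i\sqrt{F_i}\le\frac{8\sqrt\Gamma}{c_0}\Psi_i\left(\sqrt{F_i}-\sqrt{F_{i+1}}\right).$$
Substituting this into (23) gives
$$\Psi_j\le\Psi_i\left[1+\frac{32D\sqrt\Gamma}{c_0}\left(\sqrt{F_i}-\sqrt{F_{i+1}}\right)\right].$$
The product of these factors over $i\in\mathcal I$ is finite. Hence $\Psi_k$, and therefore $y_k$, is bounded on $\mathcal I$. □

**Theorem 2.** *Suppose that (H1)–(H3) hold. Then $\{x_k\}$ converges to a stationary point $x_*$. There are constants $q\in(0,1)$ and $C>0$, which may depend on the sequence, such that for all $k$,*
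$$f(x_{k+1})-f_*\le q(f(x_k)-f_*),\qquad\|x_k-x_*\|+\|g_k\|\le Cq^{k/2},\qquad\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}\ge\frac1C.$$

*Proof.* Let $\bar y=\sup y_k$. By (12), $F_k-F_{k+1}=X_kF_k/y_k\ge c_0F_k/\bar y$, which is the first estimate. By (12) and (13),
$$\|s_k\|\le\frac{2\sqrt{\bar y}}\delta\left(\sqrt{F_k}-\sqrt{F_{k+1}}\right).$$
Thus $x_k$ converges to some $x_*$, with $\|x_k-x_*\|\le2\sqrt{\bar yF_k}/\delta$. Theorem 1 gives $g(x_*)=0$, so $G_k=O(F_k)$ by (H2). This proves the second estimate. It also shows that $U_kG_k$ is bounded. The quotient in the third estimate equals $\tau_k/\sqrt{U_kG_k}$, so it is bounded away from zero. □

**Corollary 1.** *Let $f\in C^3(R^n)$ have bounded level sets and only nondegenerate stationary points. Then the conclusions of Theorem 2 hold for both methods, for every starting point and every admissible choice of step lengths.*

### 3.3. The Asymptotic Rate

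Assume (H1)–(H3), and let $x_*$ be the limit. Now $\Omega=\{x_*\}$, so $m$ in Section 3.2 can be any constant for which (14) holds near $x_*$. Let $L$ be the largest eigenvalue of $\nabla^2f(x_*)$, and put
$$\kappa=\frac Lm,\qquad\bar r=\limsup_{k\to\infty}|r_k|,\qquad\bar\eta=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N|r_k|.$$
If $\nabla^2f(x_*)$ is positive definite, $\kappa$ can be taken arbitrarily close to its condition number.

Let $A$ be obtained from $\nabla^2f(x_*)$ by replacing its negative eigenvalues by zero, and let $w_k=x_k-x_*$. By (11), Lemma 6 and the proof of Theorem 2,
$$\|w_k\|,\ \|g_k\|=O(F_k^{1/2}),\qquad\|u_k\|=O(F_k^{-1/2}),\qquad a_k=O(F_k).\tag{24}$$

**Lemma 7.** *If (H1)–(H3) hold, then $\bar r\le\max\{\sigma,1-2\delta\}<1$, $m\le L=\|A\|$, and*
$$F_k-F_{k+1}=a_k\big(\tau_k(1-r_k)+o(1)\big),\tag{25}$$
$$g_k=Aw_k+O(kF_k),\qquad w_k^TAw_k=(1+o(1))F_k.\tag{26}$$

*Proof.* Formula (19) now holds for all large $k$, and $\|s_k\|^3/a_k=a_k^2\|u_k\|^3\to0$. This gives (25). Comparing (25) with (11), we get $r_k\le1-2\delta+o(1)$, which proves the bound on $\bar r$. In particular, (8)–(10) hold for large $k$.

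Let $v$ be a unit eigenvector of $\nabla^2f(x_*)$ with eigenvalue $-t<0$, if there is one. Put $\xi_k=v^Tw_k$ and $\omega_k=v^Tu_k$. For some $C_1>0$ and all large $k$,
$$|v^Tg_k+t\xi_k|\le tC_1F_k,\qquad\xi_{k+1}=\xi_k+a_k\omega_k,\qquad\omega_{k+1}=\lambda_k\omega_k-\mu_k\frac{v^Tg_{k+1}}{G_{k+1}}.$$
Suppose that $\omega_k\le0$ and $\xi_k<-C_1F_k$ for some large $k$. Then $\xi_{k+1}\le\xi_k<-C_1F_{k+1}$, so $v^Tg_{k+1}>0$ and $\omega_{k+1}\le0$. By induction, $\xi_j\le\xi_k<0$ for all $j\ge k$, which contradicts $w_j\to0$.

Thus $\omega_{k+1}\le0$ implies $v^Tg_{k+1}\le2tC_1F_{k+1}$. With (15), this gives
$$\min\{\omega_{k+1},0\}\ge\min\{\omega_k,0\}-4tC_1/m.$$
Applying the same argument to $-v$, we obtain $|\omega_k|=O(k)$. Since $F_{k+1}\le qF_k$,
$$|\xi_k|\le\sum_{j\ge k}a_j|\omega_j|=O(kF_k).$$
Taylor's formula at $x_*$ now gives (26). In particular, $A\ne0$, so $L=\|A\|$. Finally, $mF_k\le G_k\le(L+o(1))F_k$. □

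The next proof uses a second quantity, $J_k$. For quadratics with exact line searches it is constant, which is a form of the error propagation formula of Hestenes and Stiefel [17, Section 8].

**Lemma 8.** *Suppose that (H1)–(H3) hold and $\sum|r_k|=\infty$. There is an absolute constant $c_1>0$ such that, for all large $k$,*
$$y_k\le\frac{96}m,\qquad F_k-F_{k+1}\ge\frac{c_1(1-\bar r)}LG_k.\tag{27}$$

*Proof.* We use an elementary fact twice. If $z_{k+1}\le l_kz_k+e_k$, where $0\le l_k\le1$, $\sum(1-l_k)=\infty$ and $\sum|e_k|<\infty$, then $\limsup z_k\le0$. To see this, iterate the inequality from an arbitrarily large index.

Inequality (17) holds for all large $k$. Also, $\sum\|g_k\|<\infty$, and $\sum(1-\lambda_k)=\infty$ by (8). Hence $K_k\le\Phi_k\le47/m$ eventually. Since $B_k\to\varphi(A)$ and $(t\varphi(t))^2\le t/m$ for $t\ge0$, (26) gives $\|V_k\|^2\le(1+o(1))F_k/m$. Therefore, for large $k$,
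$$|u_k^TV_k|\le\frac{y_k}2+\frac{\|V_k\|^2}{2F_k}\le\frac{y_k}2+\frac1m.$$
This proves the first bound.

For the second, put $\varepsilon_k=k\sqrt{F_k}$, which is summable, and define
$$Q_k=u_k^TAu_k,\qquad P_k=g_k^TAu_k,\qquad \hat P_k=g_{k+1}^TAu_k,\qquad J_k=G_kQ_k+P_k.$$
By (24), $P_k$ and $\hat P_k$ are bounded. By (26), $g_{k+1}-g_k=a_kAu_k+O(kF_k)$. Taking inner products with $u_k$, $Au_k$ and $Q_k(g_k+g_{k+1})$ gives
$$\begin{aligned}a_kQ_k&=\tau_k(1+r_k)+O(\varepsilon_k),\\ \hat P_k-P_k&=a_k\|Au_k\|^2+O(\varepsilon_k),\\ G_{k+1}Q_k-\hat P_k&=J_k+\big(\tau_k(1+r_k)-1\big)(P_k+\hat P_k)+O(\varepsilon_k).\end{aligned}\tag{28}$$
Moreover, by (7),
$$G_{k+1}(Q_{k+1}-\lambda_k^2Q_k)=G_{k+1}(u_{k+1}-\lambda_ku_k)^TA(u_{k+1}+\lambda_ku_k)=-\mu_k(P_{k+1}+\lambda_k\hat P_k).$$
As $Q_k\ge0$ and $\lambda_k^2\le\lambda_k$, it follows that
$$J_{k+1}\le\lambda_k(G_{k+1}Q_k-\hat P_k)+(1-\mu_k)(P_{k+1}+\lambda_k\hat P_k).\tag{29}$$

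The Cauchy–Schwarz inequality gives $P_k^2\le LG_kQ_k$, so $J_k\ge(G_kQ_k-L)/2$. Thus $Z_k=\sqrt{2+J_k/L}$ is well defined, and
$$Z_k\ge1,\qquad G_kQ_k\le2LZ_k^2,\qquad|P_k|\le2LZ_k.$$
Since $\|Au_k\|^2\le LQ_k$, (28) gives $|\hat P_k-P_k|\le3L$ for large $k$. Hence $|\hat P_k|\le5LZ_k$. By (7), $|P_{k+1}|\le|\hat P_k|+2L\le7LZ_k$. Combining these bounds with (9), (10), (28) and (29), we obtain
$$J_{k+1}\le\lambda_kJ_k+22L(\eta_k+\eta_{k-1})Z_k+O(\varepsilon_k).$$
By (8), this implies
$$Z_{k+1}^2\le(1-\eta_k/2)Z_k^2+26(\eta_k+\eta_{k-1})Z_k+O(\varepsilon_k).$$
Using $Z_{k+1}\le(Z_k^2+Z_{k+1}^2)/(2Z_k)$, we get
$$Z_{k+1}\le(1-\eta_k/4)Z_k+13(\eta_k+\eta_{k-1})+O(\varepsilon_k).$$
Therefore $z_k=Z_k+13\eta_{k-1}-117$ satisfies $z_{k+1}\le(1-\eta_k/4)z_k+O(\varepsilon_k)$. It follows that $\limsup Z_k\le117$, so $G_kQ_k\le2\cdot118^2L$ eventually.

Finally, (25) and (28) give, for large $k$,
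$$Q_k(F_k-F_{k+1})=\tau_k^2(1-r_k^2)+o(1)\ge(1-\bar r)/3.$$
The last two inequalities prove the second bound in (27). □

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If (H1)–(H3) hold and $\sum|r_k|=\infty$, then*
$$\limsup_{k\to\infty}\frac{f(x_{k+1})-f_*}{f(x_k)-f_*}\le1-\frac{c(1-\bar r)}\kappa,\tag{30}$$
$$\limsup_{k\to\infty}\,(f(x_k)-f_*)^{1/k}\le\exp\left(-\frac{c(1-\bar r)^2}{\sqrt\kappa+\bar\eta\kappa}\right).\tag{31}$$

*Proof.* Inequality (30) follows from (15) and (27). Put
$$\theta=1-\bar r,\qquad p_k=\frac1{U_kG_k},\qquad q_k=1-\frac{F_{k+1}}{F_k}.$$
For $k$ at least some $k_0$, we have $\eta_k=|r_k|<1$, and (27) gives
$$p_kq_k\ge\frac{c_1\theta}{Ly_k}\ge\frac{c_1\theta}{96\kappa}.\tag{32}$$
By (7) and (9), $\lambda_k^2U_k/U_{k+1}=1-\gamma_kp_{k+1}\le e^{-p_{k+1}/3}$. By (8), $\ln(1/\lambda_k)\le4\eta_k/(1-\eta_k)$. Hence
$$p_{k+1}\le3\ln\frac{U_{k+1}}{U_k}+\frac{24\eta_k}{1-\eta_k},\qquad q_k\le\ln\frac{F_k}{F_{k+1}}.$$
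Let $\ell_N=N^{-1}\ln(1/F_N)$. Summing and using $U_N\le\bar y/F_N$, we get
$$\frac1N\sum_{k_0<k<N}p_k\le3\ell_N+\frac{24\bar\eta}\theta+o(1),\qquad\frac1N\sum_{k_0<k<N}q_k\le\ell_N+o(1).$$
If $\ell=\liminf\ell_N$ is infinite, (31) is immediate. Otherwise, (32) and the Cauchy–Schwarz inequality give
$$3\ell^2+\frac{24\bar\eta}\theta\ell\ge\frac{c_1\theta}{96\kappa}.$$
One of the two terms on the left is at least half of the right side. In either case, $\ell\ge c\theta^2/(\sqrt\kappa+\bar\eta\kappa)$ for an absolute constant $c$. □

Under the strong Wolfe line search, $\bar\eta\le\bar r\le\sigma$. For $\sigma\le1/3$, Theorem 3 therefore gives $O(\sqrt\kappa+\sigma\kappa)$ iterations per digit asymptotically. The order $\sqrt\kappa$ of the linear CGM is reached as soon as the mean error is $O(\kappa^{-1/2})$. The condition $\sum|r_k|=\infty$ can always be met, since the smallest positive step with $r_k=-\sigma$ is a strong Wolfe step.

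## 4. Sharpness Results

We give two explicit examples in $R^2$. Both use the same device to produce a prescribed first step.

Let $f_0$ be a positive definite quadratic form, and let $x_2$ and $d_1\ne0$ be given. Put $x_1=x_2-\alpha_1d_1$, with $\alpha_1$ so large that
$$f_0(x_2)\le f_0(x_1)-\delta\alpha_1\|d_1\|^2,\qquad\|x_1\|>\|x_2\|+2.$$
Take a smooth function $\psi$ supported in the unit ball with $\psi(0)=1$, and set
$$f(x)=f_0(x)-\psi(x-x_1)\big(d_1+\nabla f_0(x_1)\big)^T(x-x_1).\tag{33}$$
Then $f\in C^\infty$ satisfies (H1)–(H2), $g(x_1)=-d_1$, and the step to $x_2$ satisfies the first condition in (3). Moreover, $f=f_0$ on the ball $\|x\|\le\|x_2\|+1$.

**Theorem 4.** *Let $0<\delta<\sigma\le1/3$, $0<r\le\sigma$ and $\kappa\ge4$. For each of the two methods, there are $f\in C^\infty(R^2)$ and a run with strong Wolfe steps such that (H1)–(H3) hold with $m=1$ and $L=\kappa$, and, for all $k\ge2$,*
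$$r_k=r,\qquad\frac{f(x_{k+1})-f_*}{f(x_k)-f_*}\ge1-\frac{12}{\sqrt\kappa+r\kappa}.$$

*Proof.* Let $\lambda=(1-r)/(1+r^2)$ for LMYCD1 and $\lambda=1-r$ for LMYCD2. By the intermediate value theorem, there is $\rho\in(1/3,1)$ with
$$\kappa(1-\rho)(1-\lambda\rho)=(1+\rho)(1+\lambda\rho).\tag{34}$$
Put $A=\operatorname{diag}(1,\kappa)$, $f_0(x)=x^TAx/2$, $S=\operatorname{diag}(\rho,-\rho)$ and $\alpha=(1-\rho)(1-\lambda\rho)$. For $z>0$ and $k\ge2$, define
$$x_k=S^{k-2}(1,z)^T,\qquad g_k=Ax_k,\qquad d_k=(x_{k+1}-x_k)/\alpha.$$
Equation (34) gives $(S-I)(S-\lambda\rho^2I)=-\alpha AS$, so
$$d_{k+1}=-g_{k+1}+\lambda\rho^2d_k.\tag{35}$$
The numbers $h_k=-g_k^Td_k$ are positive. Both $h_k$ and $G_k$ are multiplied by $\rho^2$ at each step, and
$$r_k=\rho\,\frac{\kappa(1+\rho)z^2-(1-\rho)}{\kappa(1+\rho)z^2+(1-\rho)}.$$
Since $r<\rho$, we can choose $z$ so that $r_k=r$. Then $f_0(x_k)-f_0(x_{k+1})=\alpha h_k(1-r)/2\ge\delta\alpha h_k$, so these are strong Wolfe steps.

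Taking the inner product of (35) with $g_{k+1}$ gives $G_{k+1}=\rho^2(1+\lambda r)h_k$. Substitution in (4) shows that the parameter of the chosen method equals $\lambda\rho^2$, as (35) requires. We also obtain $h_2=G_2/(1+\lambda r)$.

It remains to supply the first step. Let $e=d_2+g_2$ and $\nu=\lambda r/(1+\lambda r)$, so that $g_2^Te=\nu G_2>0$. Put $\phi(t)=(1-t)/(1+t)$ for LMYCD1 and $\phi(t)=1-t$ for LMYCD2. In both cases $0<\nu\le r\phi(r)$, so $t\phi(t)=\nu$ for some $t\in(0,r]$. Take
$$d_1=\phi(t)G_2\,e/\|e\|^2$$
and define $f$ by (33). Then $r_1=t$ and $\beta_2=\phi(t)G_2/\|d_1\|^2$. Hence $\beta_2d_1=e$, and the method produces the prescribed $d_2$.

The iterates converge to $0$, with $f(x_{k+1})=\rho^2f(x_k)$ for $k\ge2$. Since $1-\lambda\rho\ge\max\{1-\rho,r\}$, (34) gives $(1-\rho)\sqrt\kappa\le2$ and $(1-\rho)r\kappa\le4$. Therefore $1-\rho^2\le12/(\sqrt\kappa+r\kappa)$. □

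In this example $\bar r=\bar\eta=r$. Thus both terms in the denominator of (31) are necessary, and for fixed $r$ the order $1/\kappa$ in (30) is attained.

The condition $\sum|r_k|=\infty$ cannot be removed from Theorem 3, as Powell's example [9] shows. Let $\delta\le1/2$ and $t>0$, and identify $R^2$ with the complex plane. Apply (33) with $f_0(x)=|x|^2/2$, $x_2=1$ and $d_1=\mathrm it$. With $r_k=0$ for all $k$, both methods coincide with FR, and induction gives
$$d_k=(-1+\mathrm i/t)x_k,\qquad x_{k+1}=\frac{x_k}{1-\mathrm it}\qquad(k\ge2).$$
Here $\kappa=1$, but $f(x_{k+1})/f(x_k)=1/(1+t^2)$ can be arbitrarily close to one.

## 5. Conclusion

The LMYCD1 and LMYCD2 methods are globally convergent under weaker line search conditions than those of [4]. Under the additional local assumption (H3), their iterates converge linearly for every admissible choice of steps. When the line search errors are not summable, the damping in (4) removes the influence of the early iterations on the rate bound. For errors at most $1/3$, the worst-case asymptotic cost is then of order $\sqrt\kappa+\bar\eta\kappa$ iterations per digit. We do not bound the number of iterations needed to reach this asymptotic regime.
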